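\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\def\startprf{{\emph{Proof}. }}
\def\endprf{{\hfill$\square$\par\medskip}}
\def\E{\mathbb{E}}

\begin{document}

\title{Minimum Power for Stabilization by Many Sensors Across a Shared AWGN Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least total average power needed for mean-square stabilization of a linear process whose $l$ independent subsystems are observed by separate sensors. The sensors share an additive white Gaussian noise (AWGN) block-fading channel with output feedback. The gains are positive, follow a finite-state Markov chain, and are known at both ends. We give a convex program that bounds the power from below for all causal coding schemes. For a common gain and equally unstable subsystems, this bound is attained within a factor $1+O(l^{-2})$. When a fixed total instability is spread over more and more subsystems, we obtain the limit of the minimum power in closed form, for common fading and more generally for gains drawn from an exchangeable sequence. Under common fading, the optimal power in this limit is a semicircle function of the inverse gain, rather than a water-filling one. The saving over every time-division scheme grows without bound with the instability. The same results hold for communication over the fading multiple-access channel with feedback.
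\end{abstract}

\section{Introduction}
How much transmit power a wireless feedback loop needs is a basic question in networked control. It has been studied for AWGN channels \cite{bmf,kumar} and for channels with a random gain \cite{xu}. Su, Gupta and Chesi \cite{su} asked how far the power can be reduced by adapting it to a block-fading channel. For powers chosen according to the current channel state, they obtained a geometric program. For vector plants, their answer is tied to a time-division multiple access (TDMA) scheme that serves one subsystem at a time.

Here each subsystem has its own sensor, and all sensors may transmit at once. The sensors start with independent data, but feedback lets them correlate their signals, which then add coherently at the receiver. The relevant channel is therefore the Gaussian multiple-access channel with feedback. For fixed gains, Ozarow \cite{ozarow} found its two-user capacity region. Kramer \cite{kramer02} gave a code for $l$ symmetric users, which was shown to be sum-rate optimal among linear codes in \cite{awkj} and among all codes by Sula, Gastpar and Kramer \cite{sgk}. The many-user limit is analyzed in \cite{kramer21}, and the connection with control in \cite{elia,liugupta,redundancy}. With fading and power adaptation, water-filling is optimal for one user, with or without feedback \cite{gv,let}, and for several users without feedback \cite{kh}. We know of no earlier determination of the optimal power when fading, feedback and many users are present together.

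Our main result determines this power in the many-sensor limit. Let $H$ be the sum of the logarithms of the unstable pole magnitudes, $N$ the noise variance, and $G$ a common gain with finitely many positive values. As the share of each subsystem in $H$ tends to zero, the minimum total power tends to
\begin{equation}\label{eq:main}
\frac{2N}{H}\Big(\E\sqrt{(\gamma^{-2}-G^{-2})^+}\Big)^2,
\end{equation}
where the cutoff $\gamma$ is fixed by
\begin{equation}\label{eq:cutoff}
\E\big[\operatorname{arcosh}\max\{1,G/\gamma\}\big]=H .
\end{equation}
The formula extends to exchangeable gains, with $G$ the largest gain. For finitely many identical sensors we determine the minimum power within a factor $1+O(l^{-2})$. Its exact value for finite $l$ remains open in general.

The converse uses the dependence balance idea of \cite{hw,kg}, together with a one-step inequality proved by mapping the channel output to a Gaussian variable. The coding scheme uses the Fourier transmission step of \cite{kramer02}. Running that code separately in each channel state is in general suboptimal. We instead schedule the Fourier modes so that correlation created in strong states is spent in weak ones.

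\textbf{Notation:} Logarithms are natural and $x^+=\max\{x,0\}$. Differential entropy and mutual information are written $h(\cdot)$ and $I(\cdot\,;\cdot)$. The Euclidean norm is $|\cdot|$, and $Y_0^k=(Y(0),\ldots,Y(k))$.

\section{Problem Formulation}
Consider the process
\begin{equation}\label{eq:plant}
Z(k+1)=AZ(k)+BU(k),\quad A=\operatorname{diag}(A_1,\ldots,A_l),
\end{equation}
where $Z=(Z_1,\ldots,Z_l)\in\mathbb R^d$, the pair $(A,B)$ is controllable, and all eigenvalues of $A$ lie outside the closed unit disc. The initial states $Z_i(0)$ are independent, with finite second moments and finite differential entropies. Put
\[
h_i=\log|\det A_i|,\qquad H=h_1+\cdots+h_l .
\]
Sensor $i$ transmits $X_i(k)$ and the controller receives
\begin{equation}\label{eq:channel}
Y(k)=\sum_{i=1}^l g_i(k)X_i(k)+W(k),
\end{equation}
where $W$ is white Gaussian noise with zero mean and variance $N$. The gain vector is constant on blocks of $n\ge1$ slots. In block $j$ it is a function of the state $\sigma(j)$ of an irreducible finite Markov chain. The chain, the noise and $Z(0)$ are independent. All gains are positive, and $\Gamma$ is the ratio of the largest possible gain to the smallest. Gains written without a time index have the stationary distribution.

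As in \cite{su}, the channel state is known at both ends and the output is fed back. Thus $X_i(k)$ is any function of $Z_i(0),\ldots,Z_i(k)$, of $Y_0^{k-1}$, and of the channel states up to the current one. The control $U(k)$ is any function of $Y_0^k$ and these states. The power of a scheme is
\[
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\sum_{i=1}^l\E[X_i^2(k)] .
\]
We seek the infimum $P^*$ of the power over all schemes with $\E|Z(k)|^2\to0$.

We first reduce the design to a coding problem without random fading. A \emph{script} is a feedback code for \eqref{eq:channel} in which the gain vector of every step is prescribed in advance. Call $(R_1,\ldots,R_l;P)$ \emph{attainable} if, for every $\epsilon>0$, there are $c>0$ and scripts of all large lengths $T_0$ such that:
\begin{itemize}
\item the empirical distribution of the prescribed gain vectors tends to the stationary distribution;
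\item sensor $i$ has at least $e^{(R_i-\epsilon)T_0}$ messages;
\item for every message tuple, the error probability is at most $\exp(-e^{cT_0})$, the expected energy of each step is at most $1/c$, and the total expected energy is at most $(P+\epsilon)T_0$.
\end{itemize}

\begin{lem}\label{lem:reduce}
If $(R_1,\ldots,R_l;P)$ is attainable and $R_i>h_i$ for all $i$, then $P^*\le P$.
\end{lem}
\startprf
\emph{Step 1: a code for the fading channel.} Fix $\epsilon$ with $R_i-2\epsilon>h_i$ for all $i$, and take a script whose length $T_0$ is a multiple of $n$. Divide $T=T_0^3+T_0^2$ slots into rounds of $T_0$ slots. Run $T_0^2$ copies of the script, with copy $q$ making its $t$-th step in round $q+t-1$. In a round, each step of the script is due for at most one copy. A step due for no copy is carried out in silence.

In each slot, carry out an outstanding step of the round whose prescribed gain vector is the actual one, if there is such a step. Otherwise carry out any outstanding step, with each sensor multiplying its input by its prescribed gain divided by its actual gain. The assignment depends only on the channel states. Hence every copy sees exactly the channel prescribed by the script.

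A mismatched slot has expected energy at most $\Gamma^2/c$. Fix $\epsilon'>0$. By the ergodic theorem, with probability tending to one, no gain vector occurs more often in the first $(1-\epsilon')T_0$ slots of a round than in the script. None of these slots is then mismatched. So a round has $o(T_0)$ mismatches in expectation, whatever its initial state.

For large $T_0$ we obtain a code of length $T$ with at least $e^{(R_i-2\epsilon)T}$ messages for sensor $i$. For every message tuple and initial channel state, its expected energy is at most $(P+2\epsilon)T$, and its error probability is at most $T_0^2\exp(-e^{cT_0})\le e^{-T^2}$.

\emph{Step 2: control.} As in \cite{kumar,su}, the controller keeps an estimate $\hat Z_0$ of $Z(0)$, which the sensors can reproduce. Let $e(k)=A^k(Z(0)-\hat Z_0)$, using the estimate available at time $k$. The controller knows $Z(k)-e(k)$ and applies $U(k)=K_c(Z(k)-e(k))$, with $A+BK_c$ Schur stable. Then
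\[
Z(k+1)=(A+BK_c)Z(k)-BK_ce(k),
\]
so it suffices to obtain $\E|e(k)|^2\to0$.

Use frames of length $T_1=T+nd$, and let $\rho_j$ be the value of $e$ at the start of frame $j\ge0$. In $d$ of the first $nd$ slots, the coordinates of $2^j\rho_j$ are sent one at a time, each by its own sensor and divided by the gain. The controller corrects $\hat Z_0$ by the received values. This leaves
\[
A^{jT_1}(Z(0)-\hat Z_0)=2^{-j}\nu,\qquad \nu\sim\mathcal N(0,NI).
\]

In the remaining $T$ slots, sensor $i$ uses the code of Step 1 to name the unit lattice cube containing $A_i^{T_1}\nu_i$, provided that $|\nu_i|\le T$. Otherwise it sends an arbitrary message. For large $T$ we have $\|A_i^{-T_1}\|\le1$, so all the cubes concerned lie in the image under $A_i^{T_1}$ of the ball of radius $T+\sqrt d$. By volume, there are at most $(2T+2\sqrt d)^de^{h_iT_1}\le e^{(R_i-2\epsilon)T}$ of them. The controller corrects $\hat Z_0$ by the decoded cube centers. Then $2^j\rho_{j+1}$ is $A^{T_1}\nu$ minus these centers.

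We have $|2^j\rho_{j+1}|^2\le d/4$ unless some $|\nu_i|>T$ or decoding fails. This exceptional event has probability at most $e^{-c'T^2}$ for some $c'>0$, and $|2^j\rho_{j+1}|\le e^{O(T)}(1+|\nu|)$ always. The Cauchy--Schwarz inequality gives $\E|\rho_{j+1}|^2\le4^{-j}d$ for large $T$.

It follows that $\E|e(k)|^2\to0$. Moreover, the first $nd$ slots of each frame after the first use an energy bounded independently of $j$ and $T$. The power is therefore at most $P+2\epsilon+O(1/T)$.
\endprf

\section{A Lower Bound for All Schemes}
\subsection{A convex program}
For $r,a\ge0$ define
\begin{equation}\label{eq:c}
c_l(r,a)=\frac{4\sinh^2r}{l(1-e^{-2a/l})},\qquad c_\infty(r,a)=\frac{2\sinh^2r}{a},
\end{equation}
with the values $0$ at $(0,0)$ and $+\infty$ when $a=0<r$. Each is the square of a nonnegative convex function divided by a concave one. Both are therefore convex. They are also lower semicontinuous, and $c_l\ge c_\infty$.

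For a positive random variable $G$ with finitely many values, and for $l\le\infty$, put
\begin{equation}\label{eq:program}
F_l(H;G)=\min_{\E r\ge H,\ \E a\le H}\E\big[Nc_l(r,a)/G^2\big].
\end{equation}
Here $r,a\ge0$ are functions of $G$. By Jensen's inequality, allowing arbitrary random variables does not change the value. In particular, $F_l$ is nonincreasing in $G$. It is finite and convex in $H>0$, hence continuous. Below, $r$ will be the information that a slot carries about all sensors jointly, and $a$ the sum of the informations that it carries about their individual inputs.

\begin{lem}\label{lem:program}
Let $l$ be finite, and let the values of $G$ have ratios at most $\Gamma$. There are $\alpha,\beta>0$ and a minimizer of \eqref{eq:program} with the following properties, where $\kappa=\alpha/(l\beta)$, $\tau=\tanh r$ and $p=Nc_l(r,a)/G^2$.
\begin{enumerate}
\item $\E r=\E a=H$, and for each value of $G$ the pair $(r,a)$ minimizes $Nc_l(r,a)/G^2-\alpha r+\beta a$.
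\item $p=\alpha\tau/2$ and $e^{2a/l}=1+\kappa\tau$.
\item $2/l\le\kappa\le e^{2\delta}-1$, where
\begin{equation}\label{eq:delta}
\delta=(2+H+\log\Gamma)/l .
\end{equation}
\end{enumerate}
\end{lem}
\startprf
A minimizer exists because the sublevel sets are compact. The point $r\equiv2H$, $a\equiv H/2$ is strictly feasible, so there are multipliers $\alpha,\beta\ge0$ for which the minimizer minimizes the Lagrangian. Where $r>0$ we have $a>0$, and stationarity reads
\[
\alpha=2p\coth r,\qquad \beta=\frac{2p}{l(e^{2a/l}-1)} .
\]
Thus $\alpha,\beta>0$, both constraints are active, and property 2 holds where $r>0$. Where $r=0$, minimality forces $a=0$, so property 2 holds there too.

Let $\gamma_l^2=8N\beta/\alpha^2$. Substituting property 2 into \eqref{eq:c} gives, where $r>0$,
\begin{equation}\label{eq:level}
(1+\kappa\tau)\cosh^2r=G^2/\gamma_l^2 .
\end{equation}
Where $r=0$ we have $G\le\gamma_l$. Indeed, the smallest slope of the Lagrangian along a ray from the origin, per unit of $r$, is $\sqrt{8N\beta}/G-\alpha$, and it cannot be negative.

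Let $r_-\le H$ and $r_+$ be the extreme values of $r$. The last two facts give $\cosh r_+\le\Gamma\cosh r_-\le\Gamma e^H$, so $1+r_+\le l\delta$. Since $r\le(1+r)\tanh r$,
\begin{equation}\label{eq:tau}
\E\tau\ge H/(l\delta).
\end{equation}
Finally, $\tau\log(1+\kappa)\le2a/l\le\kappa r$. Taking expectations and using \eqref{eq:tau} proves property 3.
\endprf

\subsection{The converse}
\begin{lem}\label{lem:key}
Let $X_1,\ldots,X_l$ be arbitrarily dependent, with finite second moments. Let $Y=\sum_ig_iX_i+W$, where $g_i>0$ and $W\sim\mathcal N(0,N)$ is independent of the inputs. Put $r=h(Y)-h(W)$. Then
\begin{equation}\label{eq:key}
2\sqrt N\sinh r\le\sum_{i=1}^lg_i\sqrt{\E[X_i^2]\big(1-e^{-2I(X_i;Y)}\big)} .
\end{equation}
Consequently, with $a=\sum_iI(X_i;Y)$,
\begin{equation}\label{eq:key2}
\sum_i\E[X_i^2]\ge\frac{Nc_l(r,a)}{\max_ig_i^2}.
\end{equation}
\end{lem}
\startprf
By scaling, take $N=1$. Write $S=\sum_ig_iX_i$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define
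\[
\psi(y)=\Phi^{-1}\big(\E\,\Phi(y-S)\big).
\]
This map is smooth and strictly increasing. The variable $\nu=\psi(Y)$ is standard normal, and $Y$ has density $f=\phi(\psi)\psi'$. Hence
\[
r=\E[-\log\psi'(Y)].
\]
The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. Therefore
\[
f(y)=\E\,\mathcal I(\Phi(y-S))\le\mathcal I(\E\,\Phi(y-S))=\phi(\psi(y)),
\]
which shows that $0<\psi'\le1$.

For an increasing $C^1$ function $u$, Tonelli's theorem gives the Gaussian integration by parts formula $\E[\nu u(\nu)]=\E[u'(\nu)]$. Apply it to $\psi^{-1}$, and then to $w\mapsto\psi(S+w)$ given $S$. This yields
\[
\E[Y\nu]=\E[1/\psi'(Y)],\qquad \E[W\nu]=\E[\psi'(Y)].
\]
Subtract these identities. Since $-\log\psi'\ge0$ and $\sinh$ is convex on $[0,\infty)$,
\begin{equation}\label{eq:sinh}
\E[S\nu]=2\,\E\sinh(-\log\psi'(Y))\ge2\sinh r .
\end{equation}
On the other hand, the maximum entropy bound gives
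\[
I(X_i;Y)=h(\nu)-h(\nu|X_i)\ge-\tfrac12\log\E\operatorname{Var}(\nu|X_i).
\]
Thus $\E[(\E[\nu|X_i])^2]\le1-e^{-2I(X_i;Y)}$. Bounding each $\E[X_i\nu]$ in \eqref{eq:sinh} by Cauchy--Schwarz proves \eqref{eq:key}. Another use of Cauchy--Schwarz, together with the concavity of $1-e^{-2x}$, gives \eqref{eq:key2}.
\endprf

\begin{rem}
The bound $\psi'\le1$ is a case of a known semigroup inequality from Gaussian isoperimetry \cite{bl}. Correlation bounds under a mutual information constraint appear in the transport inequalities of \cite{bwo}.
\end{rem}

\begin{thm}\label{thm:lower}
For arbitrary gains and subsystems as in Section II,
\[
P^*\ge F_l\big(H;\max_ig_i\big).
\]
\end{thm}
\startprf
Fix a stabilizing scheme of finite power, and let $\mathcal H_k=(Y_0^{k-1},\sigma)$, where $\sigma$ is the whole state sequence. Apply Lemma \ref{lem:key} to the conditional law of slot $k$ given $\mathcal H_k$. We obtain random variables $r_k$, $a_k$ and a conditional total power $p_k$ with
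\begin{equation}\label{eq:slot}
p_k\ge Nc_l(r_k,a_k)/G_k^2,\qquad G_k=\max_ig_i(k).
\end{equation}
Put $H_T=I(Z(0);Y_0^{T-1}|\sigma)/T$. Each $X_i(k)$ is a function of $Z_i(0)$ and $\mathcal H_k$. By the chain rule and data processing,
\begin{align}
\sum_{k<T}\E r_k&=TH_T,\label{eq:sumr}\\
\sum_{k<T}\E a_k&\le\sum_iI(Z_i(0);Y_0^{T-1}|\sigma)\le TH_T.\label{eq:suma}
\end{align}
The last inequality uses the independence of the $Z_i(0)$. The controls are functions of the outputs and states, so
\begin{equation}\label{eq:entropy}
h(Z(T))\ge h(Z(T)|Y_0^{T-1},\sigma)=h(Z(0))+T(H-H_T).
\end{equation}
The left side is bounded above because $\E|Z(T)|^2$ is bounded. Hence $\liminf H_T\ge H$.

Take $\alpha,\beta$ from Lemma \ref{lem:program} for $G=\max_ig_i$, and let $\Lambda(G)$ be the minimum in its property 1. Then $F_l=\E\Lambda(G)+(\alpha-\beta)H$, and \eqref{eq:slot} gives $p_k\ge\Lambda(G_k)+\alpha r_k-\beta a_k$. Therefore
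\[
\frac1T\sum_{k<T}\E p_k\ge\frac1T\sum_{k<T}\E\Lambda(G_k)+(\alpha-\beta)H_T .
\]
The first term on the right tends to $\E\Lambda(G)$, and $\alpha/\beta=l\kappa\ge2$. The result follows.
\endprf

\section{The Common Fading Case}
In this section all sensors have the same gain $G$, which is the channel model of \cite{su}.

\begin{thm}\label{thm:common}
Suppose that $g_1=\cdots=g_l=G$, that $h_1=\cdots=h_l$, and that $\delta<1/11$ in \eqref{eq:delta}. Then
\[
F_l(H;G)\le P^*\le(1+50\delta^2)F_l(H;G).
\]
\end{thm}
\startprf
The lower bound is Theorem \ref{thm:lower}. We show that, whenever $\delta<1/11$,
\begin{equation}\label{eq:claim}
\big(\tfrac Hl,\ldots,\tfrac Hl;\,(1+50\delta^2)F_l(H;G)\big)\ \text{is attainable}.
\end{equation}
The upper bound then follows by applying Lemma \ref{lem:reduce} with slightly larger values of $H$ and using continuity.

Use the minimizer of Lemma \ref{lem:program}, and denote its values at $G=g$ by $r_g,a_g,\tau_g,p_g$. Let $\pi_g=\Pr(G=g)$. Property 3 gives $\kappa\le2.2\,\delta\le1/5$. From now on $g$ ranges over the gains with $r_g>0$; the sensors are silent at the others. Put
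\[
x_g=\kappa\tau_g,\quad \eta_g=\frac{x_g}{1+x_g}=1-e^{-2a_g/l},\quad w_g=\frac{\eta_g}{1-e^{-2r_g}} .
\]
Each of $x_g$, $\eta_g$, $w_g$ and $2a_g/l$ is at most $\kappa$, and $a_g/r_g\le l\kappa/2$.

\emph{Step 1: serving one mode.} This is the transmission step of \cite{kramer02}. Two real steps with gain $g$ form one complex channel use with noise variance $2N$. Suppose that sensor $i$ knows the error $e_i$ in the receiver's estimate of a complex number. With $\zeta$ a primitive $l$-th root of unity, call
\[
\xi_j=l^{-1/2}\sum_{i=1}^l\zeta^{ij}e_i,\qquad j=1,\ldots,l,
\]
the \emph{modes}. Suppose that they are independent circular Gaussian variables with zero means and variances $v_j$. Put $V=\sum_jv_j$, so that $\E|e_i|^2=V/l$.

To serve mode $j$ at rate $r$, sensor $i$ sends $b\zeta^{ij}e_i$, where $g^2b^2lv_j=2N(e^{2r}-1)$. The receiver observes $gb\sqrt l\,\xi_j$ plus noise and subtracts the conditional mean of each error from its estimate. The sensors follow this update by feedback. The modes remain independent and Gaussian, $v_j$ is multiplied by $e^{-2r}$, and the other variances do not change. The energy spent is
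\begin{equation}\label{eq:cost}
b^2V=\frac{2N(e^{2r}-1)}{g^2l}\,\frac V{v_j}.
\end{equation}

\emph{Step 2: dividing the modes among the gains.} The vector $\mu_g^0=l\pi_gr_g/H$ lies in the polytope
\[
\Big\{\mu\ge0:\ \sum_g\mu_g=l,\ \ \sum_g\mu_ga_g/r_g=l\Big\}.
\]
Each vertex has at most two nonzero coordinates. Rounding one of them up and the other down writes the vertex as a convex combination of integer vectors with sum $l$. Hence $\mu^0=\sum_M\omega_MM$ is a convex combination of nonnegative integer vectors $M$, each with sum $l$, with at most two nonzero coordinates, and with
\begin{equation}\label{eq:round}
\Big|\frac1l\sum_gM_g\frac{a_g}{r_g}-1\Big|\le\frac\kappa2 .
\end{equation}

\emph{Step 3: a session.} Fix $M$ and a duration $\Theta$. Assign $M_g$ modes to gain $g$, and put $\Delta_g=2r_g/M_g$ when $M_g>0$.

The session starts as in \cite{sk}. Each sensor in turn sends a message point from the unit square, scaled so that the receiver's error $e_i$ has unit variance. These errors are independent of each other and of the messages, and all $v_j$ equal $1$. Serve each mode once, to reduce the variances of the modes of gain $g$ to
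\[
w_ge^{-q\Delta_g},\qquad q=0,\ldots,M_g-1 .
\]
This preparation takes a number of steps and an energy that are bounded independently of $\Theta$.

Now introduce an auxiliary clock $\theta\in[0,\Theta]$. Gain $g$ has an \emph{event} at each time $\theta=q\Delta_g$, $q=0,1,\ldots$. At this event its mode number $q\bmod M_g$ is served at rate $r_g$, in a channel use with prescribed gain $g$. Events are carried out in clock order, with ties broken arbitrarily.

Consider the moment just before an event at time $\theta$. Let $\theta_g\in[\theta,\theta+\Delta_g]$ be the time of the first event of gain $g$ not yet carried out. Since $M_g\Delta_g=2r_g$, the modes of gain $g$ have variances $w_ge^{-\theta_g-q\Delta_g}$, $0\le q<M_g$. Thus the mode about to be served has variance $w_ge^{-\theta}$ for its gain $g$, and
\[
D:=e^\theta V=\sum_{g:M_g>0}\eta_g\frac{e^{\theta-\theta_g}}{1-e^{-\Delta_g}} .
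\]
Each fraction lies in $[\Delta_g^{-1}-\frac12,\Delta_g^{-1}+1]$, and there are at most two terms. Also $(1-\kappa/2)\,2a_g/l\le\eta_g\le2a_g/l$, so \eqref{eq:round} gives
\[
(1-\kappa/2)^2\le\sum_{g:M_g>0}\eta_g/\Delta_g\le1+\kappa/2 .
\]
Consequently,
\begin{equation}\label{eq:D}
1-2\kappa\le D\le1+\tfrac52\kappa .
\end{equation}
The same bounds hold for $e^\Theta V$ at the end of the session.

The final error of each sensor is thus Gaussian with variance at most $2e^{-\Theta}$. A square grid of about $e^{(1-\epsilon)\Theta}$ message points is then decoded with error probability at most $\exp(-c'e^{\epsilon\Theta})$ for some $c'>0$ and all large $\Theta$.

\emph{Step 4: the script.} Concatenate one session for each $M$, with duration $\Theta_M=\omega_MHT_0/l$. The number of real steps with gain $g$ is
\[
\sum_M\frac{\Theta_MM_g}{r_g}+O(1)=\pi_gT_0+O(1).
\]
Each sensor conveys $(1-\epsilon)HT_0/l-O(1)$ nats. Shortening the sessions by $O(1)$ and adding silent steps gives length $T_0$ and the required gain frequencies. It remains to bound the energy.

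\emph{Step 5: the energy.} By \eqref{eq:cost} and \eqref{eq:c}, an event of gain $g$ costs $2p_gD$, which is bounded. The event multiplies $V$ by $1-\eta_g/D$. Define
\[
\chi=\log\frac{1-\eta_g/D}{1-\eta_g}=\log\big(1+x_g(1-1/D)\big).
\]
Over a session the logarithms of the numerators telescope to $-\Theta+O(1)$, while $-\log(1-\eta_g)=2a_g/l$. So the sum of $\chi$ over the session is
\[
\Theta\Big(\frac1l\sum_gM_g\frac{a_g}{r_g}-1\Big)+O(1).
\]
Since $\mu^0$ lies in the polytope of Step 2, the sum of $\chi$ over all sessions is $O(1)$.

By Lemma \ref{lem:program}, the ratio $p_g/x_g=\alpha/(2\kappa)$ does not depend on $g$. The total energy therefore equals
\[
2\sum_{\text{events}}p_g\Big(D-\frac\chi{x_g}\Big)+O(1).
\]
The terms of first order in $D-1$ now cancel. Using $\log(1+y)\ge y/(1+y)$, we find
\[
D-\frac\chi{x_g}\le1+\frac{(1+x_g)(D-1)^2}{1+(1+x_g)(D-1)}\le1+10\kappa^2 .
\]
For the last inequality, \eqref{eq:D} and $\kappa\le1/5$ bound the fraction by $7.5\kappa^2$ when $D\ge1$, and by $4.8\kappa^2/0.52$ when $D<1$. Gain $g$ has $\pi_gT_0/2+O(1)$ events, so the energy is at most $(1+10\kappa^2)F_lT_0+O(1)$. As $10\kappa^2\le50\delta^2$, this proves \eqref{eq:claim}.
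\endprf

\begin{rem}
For a constant gain $g$ we have $r=a=H$ and $D\equiv1$, and no restriction on $\delta$ is needed. Then $P^*=Nc_l(H,H)/g^2$ for every $l$. This is the total-power form of the sum capacity found in \cite{sgk}, for which Lemma \ref{lem:key} gives a short converse.
\end{rem}

\section{The Exchangeable Fading Case}
We now allow unequal $h_i$ and unequal gains. The gains are \emph{exchangeable} if their stationary distribution is invariant under permutations of the sensors. Let $G_{K:L}$ be the $K$-th largest of $g_1,\ldots,g_L$.

\begin{thm}\label{thm:exch}
Suppose that the gains are exchangeable. Let $K\le L\le H/\max_ih_i$ be positive integers such that $\delta_K:=(2+H+\log\Gamma)/K<1/11$. Then
\[
F_l(H;G_{1:l})\le P^*\le(1+50\delta_K^2)F_K(H;G_{K:L}).
\]
\end{thm}
\startprf
The lower bound is Theorem \ref{thm:lower}. The numbers $Lh_i/H$ lie in $[0,1]$ and sum to $L$. Hence there is a random $L$-element set $\mathcal L$ of sensors, independent of the gains, with $\Pr(i\in\mathcal L)=Lh_i/H$. Let $\mathcal K$ consist of the $K$ strongest sensors in $\mathcal L$, with ties broken uniformly. Let $G$ be the smallest gain in $\mathcal K$.

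By exchangeability, given $\mathcal L$, the set $\mathcal K$ is uniform among the $K$-element subsets of $\mathcal L$ and independent of $G$, and $G$ has the law of $G_{K:L}$. In particular, $\Pr(i\in\mathcal K)=Kh_i/H$.

For each possible pair $(\mathcal L,\mathcal K)$, devote a fraction $\Pr(\mathcal L,\mathcal K)$ of the steps to the script \eqref{eq:claim} for the $K$ sensors in $\mathcal K$ and the gain $G_{K:L}$. To its steps with gain $g$, prescribe full gain vectors in the proportions of their conditional law given $\mathcal L$, $\mathcal K$ and $G=g$. Each sensor in $\mathcal K$ multiplies its input by $g/g_i\le1$, and the others are silent. This produces the common gain $g$ at no extra energy.

The concatenated script has the stationary gain frequencies, and sensor $i$ has rate $\Pr(i\in\mathcal K)H/K=h_i$. Repeat the construction with all $h_i$ multiplied by $1+\epsilon$, apply Lemma \ref{lem:reduce}, and let $\epsilon\to0$.
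\endprf

\section{Minimum Average Transmit Power}
We first solve \eqref{eq:program} for $l=\infty$.

\begin{lem}\label{lem:limit}
$F_\infty(H;G)$ equals \eqref{eq:main}, with $\gamma$ given by \eqref{eq:cutoff}. The minimizer is unique, and its power at gain $g$ is
\begin{equation}\label{eq:semi}
p(g)=\frac{2N}H\,\E[u(G)]\,u(g),\quad u(g)=\sqrt{(\gamma^{-2}-g^{-2})^+}.
\end{equation}
Moreover, $F_\infty\le F_l\le(1+2\delta)F_\infty$, with $\delta$ as in \eqref{eq:delta}.
\end{lem}
\startprf
By Cauchy--Schwarz and $\E a\le H$,
\[
\E\Big[\frac{\sinh^2r}{G^2a}\Big]\ge\frac1H\Big(\E\Big[\frac{\sinh r}G\Big]\Big)^2,
\]
with equality exactly when $\E a=H$ and $a$ is proportional to $\sinh r/G$. The function $\E[\sinh r/G]$ is strictly convex in $r\ge0$. Under $\E r\ge H$, its minimizer is given by $\cosh r=\max\{1,G/\gamma\}$. Then $\sinh r/G=u(G)=\tanh r/\gamma$, which proves \eqref{eq:main} and \eqref{eq:semi}.

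The argument for \eqref{eq:tau} applies to this minimizer and gives $a=H\tanh r/\E[\tanh r]\le l\delta$. Since $1-e^{-x}\ge x/(1+x)$, we have $c_\infty\le c_l\le(1+2a/l)c_\infty$. The last assertion follows.
\endprf

\begin{thm}\label{thm:main}
Consider a sequence of systems with $l\to\infty$, $H$ fixed and $\max_ih_i\to0$. Suppose that the stationary gains $g_1,\ldots,g_l$ are distributed as the first $l$ terms of an infinite exchangeable sequence with values in a finite subset of $(0,\infty)$. Let $G$ be the maximum of that sequence. Then
\[
\lim_{l\to\infty}P^*=\frac{2N}{H}\Big(\E\sqrt{(\gamma^{-2}-G^{-2})^+}\Big)^2,
\]
where $\gamma$ solves \eqref{eq:cutoff}.
\end{thm}
\startprf
Theorem \ref{thm:lower} and $G_{1:l}\le G$ give $P^*\ge F_\infty(H;G)$.

Fix a large $K$ and let $L=\lfloor H/\max_ih_i\rfloor$, which tends to infinity. By Theorem \ref{thm:exch} and Lemma \ref{lem:limit},
\[
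P^*\le(1+50\delta_K^2)(1+2\delta_K)F_\infty(H;G_{K:L}).
\]
By de Finetti's theorem, the value $G$ almost surely occurs infinitely often in the sequence. So $G_{K:L}\to G$ almost surely as $L\to\infty$. Inserting the minimizer for $G$ into the program for $G_{K:L}$ gives
\[
F_\infty(H;G_{K:L})\le\E\big[p(G)G^2/G_{K:L}^2\big]\to F_\infty(H;G).
\]
Letting $K\to\infty$ completes the proof.
\endprf

The theorem covers common fading, and also a common factor multiplied by independent, identically distributed individual factors. The limit does not depend on the block length or on the memory of the chain.

The profile \eqref{eq:semi} is an arc of a semicircle in the variable $1/g$. The next result shows that no other profile is asymptotically optimal.

\begin{cor}\label{cor:unique}
Fix $H$ and a common fading process. Consider stabilizing schemes, indexed by $l$, whose powers tend to $F_\infty(H;G)$. Let $P_{l,T}(g)$ be the expected energy spent in the slots $k<T$ with gain $g$, divided by the expected number of these slots. Then, for every value $g$ of $G$,
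\[
\lim_{l\to\infty}\limsup_{T\to\infty}|P_{l,T}(g)-p(g)|=0 .
\]
\end{cor}
\startprf
Suppose not. Along a subsequence, choose horizons $T$ for which $P_{l,T}$ stays away from $p$. Take them so large that the power up to $T$ is at most $F_\infty+o(1)$, that $H_T\ge H-o(1)$, and that the expected gain frequencies converge to $\pi_g$.

Average $r_k$ and $a_k$ over the slots with gain $g$, obtaining $r(g)$ and $a(g)$. By \eqref{eq:slot} and Jensen's inequality,
\[
P_{l,T}(g)\ge Nc_\infty(r(g),a(g))/g^2 .
\]
Since $c_\infty\ge2r^2/a$, \eqref{eq:sumr} and \eqref{eq:suma} show that $H_T$ is bounded. Thus $(r,a,P_{l,T})$ has a limit point $(r,a,\bar P)$. It satisfies $\E a\le\E r=:H'$ with $H'\ge H$, and
\[
F_\infty(H';G)\le\E[Nc_\infty(r,a)/G^2]\le\E\bar P\le F_\infty(H;G).
\]
But $F_\infty$ is strictly increasing in $H$, because $c_\infty(tr,ta)\le tc_\infty(r,a)$ for $0<t<1$. Hence $H'=H$ and equality holds throughout. Uniqueness of the minimizer gives $\bar P=p$, a contradiction.
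\endprf

\begin{rem}
Suppose that only one sensor transmits in each slot, chosen from past outputs and channel states. Then $p_k\ge N(e^{2r_k}-1)/G_k^2$. The proof of Theorem \ref{thm:lower} shows that the power is at least the water-filling value
\[
P_{\rm wf}=\min_{\E r\ge H}\E\big[N(e^{2r}-1)/G^2\big].
\]
The same bound applies to the single encoder of \cite{su}. Insert the water-filling rates into \eqref{eq:program} with $a=r$, and note that
\[
c_\infty(r,r)=(e^{2r}-1)\frac{1-e^{-2r}}{2r}.
\]
This gives $F_\infty<P_{\rm wf}$. The water-filling rates are at least $H-\log\Gamma$, so for $H>\log\Gamma$,
\[
F_\infty\le\frac{P_{\rm wf}}{2(H-\log\Gamma)}.
\]
\end{rem}

\begin{rem}
Running the code of \cite{kramer02} separately at each gain corresponds to imposing $a=r$ in \eqref{eq:program}. The unique minimizer for $l=\infty$ has $a$ proportional to $\tanh r$. Separate coding is therefore strictly suboptimal in the limit whenever two different gains exceed $\gamma$. For a constant gain, \eqref{eq:main} reduces to $2N\sinh^2H/(g^2H)$, the many-user limit studied in \cite{kramer21}.
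\end{rem}

\begin{exmp}
Take the channel used in the examples of \cite{su}: $N=1$, with a common gain equal to $1$ or $0.5$ with equal probabilities. For $H=\log1.5$ we have $P_{\rm wf}=2$, whereas the many-sensor minimum is $1.005$. For $H=2$ we have $P_{\rm wf}=106.7$. In the many-sensor limit, separate coding at each gain then needs $26.5$, and the minimum is $26.06$.
\end{exmp}

\begin{cor}
Theorems \ref{thm:lower}--\ref{thm:main} remain true if $P^*$ denotes the infimum of the total power needed to send independent uniform messages at rates $h_1,\ldots,h_l$ across \eqref{eq:channel}, with feedback and vanishing error probability.
\end{cor}
\startprf
In the proof of Theorem \ref{thm:lower}, replace $Z_i(0)$ by the $i$-th message. Fano's inequality gives $\liminf H_T\ge H$. For the upper bounds, use the codes in Step 1 of the proof of Lemma \ref{lem:reduce}.
\endprf

\begin{rem}
Theorems \ref{thm:lower}--\ref{thm:main} also hold with process noise. Add to subsystem $i$ a disturbance sequence $\Omega_i$ with bounded second moments, the $\Omega_i$ being independent of each other and of everything else. Require only $\sup_k\E|Z(k)|^2<\infty$.

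In the converse, replace $Z_i(0)$ by $(Z_i(0),\Omega_i)$ and condition on the disturbances in \eqref{eq:entropy}. In Lemma \ref{lem:reduce}, estimate the uncontrolled trajectory instead of $A^kZ(0)$. Replace $2^{-j}$ by a constant whose square exceeds the second moment of the disturbance accumulated over a frame. That disturbance adds to $\rho_{j+1}$ and is removed in the first $nd$ slots of the next frame, at an energy still bounded independently of $T$.
\end{rem}

\section{Conclusion}
We have bounded the power that separate sensors need to stabilize a linear process across a shared finite-state fading channel with positive gains and output feedback. For identical sensors with a common gain, the bounds differ by a factor $1+O(l^{-2})$. In the many-sensor limit they coincide for gains drawn from an exchangeable sequence, and under common fading they force a semicircle power profile. The exact minimum for a finite number of sensors, and the limit for gains that are not exchangeable, remain open.

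\end{document}
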